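# Optimally Tuned Differentiable Annealed Importance Sampling Minimizes the Squared Entropy Difference Between Initial and Target Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) learns its initial distribution $q_0$ together with its step sizes and annealing schedule. Assuming perfect transitions and a fixed schedule, Zenn & Bamler (2024) found that its objective is a symmetrized Kullback-Leibler divergence, and they proposed $q_0$ as an approximate posterior. We determine the objective when the transitions are leapfrog trajectories of unrestricted length whose step sizes and schedule are optimized. For a class of targets that includes Bayesian logistic regression, we prove that small positive step sizes and an increasing schedule suffice to approximate *every* volume-preserving map of phase space. Hence, for any number of particles and transitions, the optimal bound depends on a generic Gaussian $q_0$ only through its entropy. For one particle and $K$ transitions in dimension $d$, the gap is asymptotically the squared entropy difference divided by $dK$, plus a term independent of $q_0$. For generic Gaussian targets, finitely many leapfrog steps close the gap exactly if and only if the variances of $q_0$ are the eigenvalues of the target covariance. In neither case does the bound identify the mean.

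## 1. Introduction

Annealed importance sampling (AIS) (Neal, 2001) estimates $Z=\int f(z)\,dz$ by moving particles from an initial distribution $q_0$ to the target $\pi=f/Z$. Its differentiable variant, DAIS (Geffner & Domke, 2021; Zhang et al., 2021), uses uncorrected leapfrog steps, so all of its parameters can be trained on a lower bound on $\log Z$.

Zenn & Bamler (2024) asked what the trained $q_0$ says about $\pi$. With $K$ perfect transitions, equally spaced temperatures and one particle, they obtained the gap

$$
\frac{D_{\rm KL}(q_0\,\|\,\pi)+D_{\rm KL}(\pi\,\|\,q_0)}{2K}+o(1/K). \tag{1}
$$

This motivates their method $\text{DAIS}_0$, which reads posterior means and variances off $q_0$.

Perfect transitions stand for an unlimited amount of computation per transition. We give the same budget to the actual leapfrog dynamics and optimize its parameters. For non-Gaussian targets, Equation (1) is then replaced by

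$$
\frac1K\left(\frac{\big(H(q_0)-H(\pi)\big)^2}{d}+c_K\right)+O(K^{-3/2}),
$$

where $H$ is differential entropy and $c_K$ is bounded and independent of $q_0$ (Theorem 4.2). So the bound identifies only one of the $2d$ parameters of a factorized Gaussian. Tuned transitions can also be far better than perfect ones: for log-concave targets, $c_K\le8$ regardless of dimension and condition number.

The reason is a universality theorem (Theorem 4.3). DAIS has no neural network, and each of its steps has only two scalar parameters. Its trajectories are nevertheless dense among all volume-preserving maps. Gaussian targets are an exception because their dynamics is affine, and we solve that case exactly (Theorem 4.5).

## 2. Related Work

**Analyses of AIS and DAIS.** Equation (1) builds on the perfect-transition analysis of Grosse et al. (2013). Syed et al. (2024) optimize the schedule in a related model. Imperfect mixing is treated by Guo et al. (2025) and in *Densely Annealed Importance Sampling* (arXiv:2612.40430). Zhang et al. (2021) bound the gap of DAIS by $O(K^{-1/2})$ for Gaussian targets with one leapfrog step per transition. These works study samplers that track the annealing path, and they do not determine the optimum over all step sizes. A dissipation of order $1/K$ for $K$ thermalizations is classical in thermodynamics (Nulton et al., 1985).

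**Expressivity of Hamiltonian Flows.** Chen et al. (2022) show that tempered Hamiltonian dynamics (Caterini et al., 2018) can fail to match even a Gaussian target. Draxler et al. (2024) determine what a single unconstrained volume-preserving flow learns. Compositions of shears with *freely chosen* potentials approximate symplectic maps on compact sets (Turaev, 2003; Jin et al., 2020). In DAIS, the potentials are fixed by $q_0$ and $f$.

**Controllability.** Closest to Theorem 4.3 is the work of Kazandjian et al. (2025). They prove approximate controllability of a mechanical Liouville equation with $d+1$ designed potentials, each multiplied by an unbounded control of either sign. We have only a bounded positive step size and a temperature that cannot decrease. We also need convergence in mean square, since the bound is sensitive to tails. Like them, we use recurrence to reverse time and finish by permuting cubes, an idea that goes back to Katok (1973). Our linear step combines controllability on Lie groups (Jurdjevic & Sussmann, 1972) with the observation that variable step sizes destabilize the leapfrog method (Skeel, 1993).

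## 3. Estimating Normalization Constants With DAIS

### 3.1. Trajectories and Weights

Let $f=e^{-U}$ on $\mathbb R^d$ with $d\ge2$. Let $q_0=\mathcal N(m,\operatorname{diag}(\sigma_i^2))$, and let $M$ be a diagonal mass matrix. The annealed potentials are $U_\beta=-(1-\beta)\log q_0+\beta U$. A leapfrog step with parameters $(h,\beta)$ performs

$$
z\leftarrow z+\tfrac h2M^{-1}v,\qquad v\leftarrow v-h\nabla U_\beta(z),\qquad z\leftarrow z+\tfrac h2M^{-1}v .
$$

Fix $h_{\max}>0$, as small as desired. A *trajectory* is a finite composition of leapfrog steps with step sizes $h_j\in(0,h_{\max})$ and nondecreasing temperatures $\beta_j\in(0,1]$.

DAIS draws $z_0\sim q_0$. Its $k$-th transition draws a fresh momentum $v_{k-1}\sim\mathcal N(0,M)$ and applies a trajectory, $(z_k,\hat v_k)=\Psi_k(z_{k-1},v_{k-1})$. The weight is

$$
w=\frac{f(z_K)}{q_0(z_0)}\prod_{k=1}^K\frac{\mathcal N(\hat v_k;0,M)}{\mathcal N(v_{k-1};0,M)}. \tag{2}
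$$

This is Algorithm 1 of Zhang et al. (2021), with the momentum either kept or fully refreshed after each step. Note that $K$ counts momentum draws, not leapfrog steps.

### 3.2. The Optimal Gap

A *tuning* is a sequence of trajectories $\Psi_1,\dots,\Psi_K$ whose temperatures are nondecreasing over the whole run. For $N$ independent particles, define

$$
\Delta_\star^{N,K}(q_0,M)=\inf_{\text{tunings}}\left\{\log Z-\mathbb E\log\Big(\frac1N\sum_{i=1}^Nw^{(i)}\Big)\right\}.
$$

This is the objective for $q_0$ once the sampler has been optimized. The infimum is unchanged if the schedule must increase strictly and end at $1$. Indeed, the gap is continuous in the parameters, and one can append an arbitrarily short step at $\beta=1$.

## 4. Analyzing the Initial Distribution of Optimally Tuned DAIS

### 4.1. The Optimal Gap Depends Only on the Entropy

We first consider a Gaussian prior times a log-Lipschitz likelihood.

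**Assumption 4.1.** We have $U(z)=\frac12z^\top Az+\rho(z)+\rho_0(z)$, where $A$ is positive definite and $\rho,\rho_0$ have bounded Lipschitz gradients. The function $\rho$ is convex or concave, and $\nabla\rho_0(z)\to0$ as $|z|\to\infty$. Put $\rho_\infty(z)=\lim_{\lambda\to\infty}\rho(\lambda z)/\lambda$, and join coordinates $i\ne l$ by an edge if

$$
\rho_\infty(se_i+te_l)\ne\rho_\infty(se_i)+\rho_\infty(te_l)\quad\text{for some }s,t\in\mathbb R.
$$

The resulting graph is connected.

The assumption survives any smooth change of $U$ on a compact set, so it allows any number of modes. We call $(q_0,M)$ *generic* if the numbers $M_{ii}\sigma_i^2$ are distinct and

$$
(Am)_i+\tfrac12\big(\rho_\infty(e_i)-\rho_\infty(-e_i)\big)\ne0\quad\text{for all }i. \tag{3}
$$

Generic parameters form an open set of full measure.

**Theorem 4.2.** *Under Assumption 4.1, there are functions $D^{N,K}:\mathbb R\to[0,\infty)$, determined by $\pi$, such that for all $N,K\ge1$,*

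$$
\Delta_\star^{N,K}(q_0,M)\ \ge\ D^{N,K}\big(H(q_0)-H(\pi)\big),
$$

*with equality whenever $(q_0,M)$ is generic. As $K\to\infty$, uniformly for bounded $t$,*

$$
D^{1,K}(t)=\frac1K\Big(\frac{t^2}{d}+c_K\Big)+O(K^{-3/2}), \tag{4}
$$

*where $c_K:=KD^{1,K}(0)$ is bounded. If $\pi$ is log-concave and $dK\ge8$, then $c_K\le8$. Along any sequence of parameters that minimize $\Delta_\star^{1,K}$ up to $o(1/K)$, we have $H(q_0)\to H(\pi)$.*

*Proof.* See Appendix A. ∎

**Consequence for $\text{DAIS}_0$.** Fix $N$, $K$ and $M$, and prescribe any generic mean and any generic ratios between the variances. By adjusting only their common scale, one comes arbitrarily close to the global optimum of the bound. Near-optimal initial distributions therefore have unbounded KL divergence to the target in both directions. For $N=1$ and large $K$, they do estimate the posterior entropy consistently.

### 4.2. Leapfrog Trajectories Are Universal

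Let $\mathcal P$ be the set of absolutely continuous probability measures on $\mathbb R^{2d}$ with all moments finite. A *volume-preserving injection* on a Borel set $E$ is an injective Borel map $\Phi:E\to\mathbb R^{2d}$ with $\operatorname{vol}\Phi(B)=\operatorname{vol}B$ for all Borel $B\subset E$.

**Theorem 4.3.** *Let Assumption 4.1 hold and let $(q_0,M)$ be generic. Let $\mu\in\mathcal P$, and let $\Phi\in L^2(\mu)$ be a volume-preserving injection on a set of full $\mu$-measure. For all $\varepsilon,\delta>0$, there is a trajectory $\Psi$ with temperatures at most $\delta$ such that $\|\Psi-\Phi\|_{L^2(\mu)}<\varepsilon$.*

*Proof.* See Appendix B. ∎

The control comes from the discretization error. Varying the step size lets us stretch phase space. If we stretch it by $2^n$ at temperature $2^{-n}$ and undo the stretch at temperature $2^{1-n}$, a nonlinear kick of order one remains. This kick and the linear maps generate everything else.

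**Statement for Other Tails.** The tail condition is needed only to keep the schedule monotone.

**Proposition 4.4.** *Allow the temperatures to come in any order. Then Theorems 4.2 and 4.3 hold for every non-quadratic $U\in C^2$ with bounded Hessian such that $\pi$ has all moments and the graph with edges $\{\partial_i\partial_lU\not\equiv0\}$ is connected. Condition (3) is replaced by $\partial_iU(m)\neq0$ for all $i$.*

*Proof.* See Appendix C. ∎

### 4.3. For Gaussian Targets, DAIS Learns the Spectrum

**Theorem 4.5.** *Let $\pi=\mathcal N(m_*,\Sigma)$ and $M=I$. Suppose that the $\sigma_i$ are distinct, that the graph of nonzero entries of $\Sigma^{-1}$ is connected, and that $\Sigma^{-1}(m_*-m)$ has no zero entry. Then every affine symplectic map equals a trajectory. Moreover, for any $K$, some tuning has $w=Z$ almost surely if and only if $\sigma_1^2,\dots,\sigma_d^2$ are the eigenvalues of $\Sigma$ in some order.*

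*Proof.* See Appendix D. ∎

**Limitations.** We do not bound the number of leapfrog steps, and our trajectories make very large excursions. The results describe global optima, which gradient descent need not find. They do not contradict Equation (1) or the experiments of Zenn & Bamler (2024), which use short chains. For $N>1$ we prove the dependence on entropy alone, but no analogue of Equation (4).

## 5. Examples

We apply the theorems to the three model classes of Zenn & Bamler (2024).

**Bimodal Target.** For the equal mixture of $\mathcal N(\mathbf 0,I/16)$ and $\mathcal N(\mathbf 1,I/16)$, take $A=16I$ and $\rho(z)=-\log(1+\exp(16\sum_iz_i-8d))$. Then $\rho_\infty(z)=-16\max(0,\sum_iz_i)$, the graph is complete, and (3) reads $m_i\ne\frac12$. At equal entropy, a generic $q_0$ has the same optimal bound whether it is centered on a mode, between the modes, or far from both.

**Gaussian Process Regression.** Consider two function values with posterior variances $1$ and posterior correlation $r\ne0$. The reverse KL divergence selects the variances $1-r^2$, and the symmetrized KL divergence selects $\sqrt{1-r^2}$. For $M=I$, the global maximizers of the DAIS bound have the variances $1+r$ and $1-r$. Both orders and almost every mean occur.

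**Bayesian Logistic Regression.** With labels $y_n=\pm1$, we have $\rho_\infty(z)=\sum_n\max(0,-y_nx_n^\top z)$. Two coordinates are joined whenever some $x_n$ is nonzero in both. With a bias term, Assumption 4.1 therefore holds for every data set in which no feature vanishes identically. The posterior is log-concave, so for $dK\ge8$ every generic $q_0$ with the correct entropy has optimal gap at most $8/K$.

## 6. Conclusion

With long, optimally tuned trajectories, DAIS can repair every mismatch between $q_0$ and $\pi$ that a volume-preserving map can repair. What remains of $q_0$ in the objective is its entropy or, for Gaussian targets, its spectrum. Any further accuracy of $\text{DAIS}_0$ must come from restrictions on the sampler or on its training. How many leapfrog steps it takes to lose that accuracy is an open question.

## A. Proof of the Main Result

We deduce Theorem 4.2 from Theorem 4.3. Here and below, maps are identified up to null sets. We use the isomorphism theorem: two non-atomic standard Borel measure spaces of equal finite mass are isomorphic.

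**Step 1: Reduction to ideal tunings.** An *ideal tuning* replaces each $\Psi_k$ by a volume-preserving injection $\Phi_k$, defined on a set that carries the law $\mu_k$ of $(z_{k-1},v_{k-1})$. We require that $z_k$ has all moments and that $\hat v_k$ has a second moment. Then $\mu_k\in\mathcal P$. Let $D^{N,K}$ be the infimum of the gap over ideal tunings, with $w$ given by (2).

Whitening the momenta shows that $D^{N,K}$ does not depend on $M$. Two Gaussians of equal entropy are related by an affine volume-preserving map, which can be absorbed into $\Phi_1$. So $D^{N,K}$ depends only on $t=H(q_0)-H(\pi)$. Trajectories are Lipschitz symplectic bijections, so every tuning is ideal and $\Delta_\star^{N,K}\ge D^{N,K}(t)$.

Now let $(q_0,M)$ be generic and fix an ideal tuning. Run trajectories $\Psi_k$ on the same $z_0,v_0,\dots,v_{K-1}$, and mark their outputs by primes. Then

$$
\|(z_k',\hat v_k')-(z_k,\hat v_k)\|_{L^2}\le\operatorname{Lip}(\Psi_k)\,\|z'_{k-1}-z_{k-1}\|_{L^2}+\|\Psi_k-\Phi_k\|_{L^2(\mu_k)}.
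$$

Use Theorem 4.3 to choose $\Psi_K,\Psi_{K-1},\dots,\Psi_1$ in this order. Each time, take the temperatures below those already used, and take the error small relative to the Lipschitz constants already fixed. This gives tunings for which $(z'_K,\hat v'_1,\dots,\hat v'_K)$ converges in $L^2$.

Since $\nabla U$ is Lipschitz, $\log w$ then converges in $L^1$. The function $\log(\frac1N\sum_ie^{x_i})$ is $1$-Lipschitz in the maximum norm, so the gaps converge. Hence $\Delta_\star^{N,K}=D^{N,K}(t)$.

**Step 2: Control of the final state.** From now on we consider ideal tunings with $M=I$. Put

$$
n=\frac{dK}2,\qquad \mathcal E=\frac12\sum_{k=1}^K\mathbb E|\hat v_k|^2,\qquad\eta=\mathbb E[-\log\pi(z_K)]-H(\pi).
$$

By (2), the one-particle gap is

$$
\Delta=\mathcal E-n+\eta-t. \tag{5}
$$

Let $w_k=q_0(z_0)^{-1}\prod_{j\le k}\mathcal N(\hat v_j;0,I)/\mathcal N(v_{j-1};0,I)$. We have $\mathbb E[w_k\psi(z_k)]\le\int\psi$ for all $\psi\ge0$. This is clear for $k=0$, and the induction step is the change of variables by $\Phi_k$. Thus $\mathbb E[w\,\varphi(z_K)]\le Z\,\mathbb E_\pi\varphi$ for $\varphi\ge0$. In particular, all gaps are nonnegative.

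Under $\pi$, the variable $|\log\pi|$ has a finite exponential moment. Jensen's inequality with $\varphi=\exp(-s(\log\pi+H(\pi)))$ gives $s\eta-\Delta\le Cs^2$ for small $|s|$, where $C$ depends only on $\pi$. Taking $s=\pm K^{-1/2}$, we get, for large $K$,

$$
|\eta|\le\sqrt K\,\Delta+C/\sqrt K. \tag{6}
$$

**Step 3: An upper bound at $t=0$.** Let $\tau$ be an isomorphism from $(\mathbb R^d,q_0)$ to $(\mathbb R^d,\pi)$. Put $\ell(z)=\log q_0(z)-\log\pi(\tau z)$ and $R(z)=\max(|z|,|\tau z|)$. The map $\tau$ carries $e^\ell dz$ to Lebesgue measure. By Hölder's inequality, the measure $\nu_k=e^{k\ell/K}dz$ gives $\{R<j\}$ at most the volume of a ball of radius $j$.

For $0<k<K$, map the sets $\{j-1\le R<j\}$, equipped with $\nu_k$, isomorphically onto consecutive centered spherical shells. This gives an injection $\tau_k$ with $|\tau_k|\le R+1$ that carries $\nu_k$ to Lebesgue measure on its range. Set $\tau_0=\mathrm{id}$, $\tau_K=\tau$ and

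$$
\Phi_k(\tau_{k-1}z,\,v)=\big(\tau_kz,\ e^{-\ell(z)/(dK)}v\big).
$$

This map multiplies position volume by $e^{\ell/K}$ and momentum volume by $e^{-\ell/K}$, so it preserves volume. Since $z_K\sim\pi$, Equation (5) gives $\Delta=n(\mathbb E_{q_0}e^{-\ell/n}-1)$.

Write $H$ for the common entropy and put $s=2/n$. By Cauchy-Schwarz,

$$
\mathbb E_{q_0}e^{-\ell/n}\le\Big(\mathbb E_{q_0}e^{-s(\log q_0+H)}\ \mathbb E_\pi e^{s(\log\pi+H)}\Big)^{1/2}.
$$

Both exponents are centered, so both factors are $e^{O(s^2)}$. Hence $D^{1,K}(0)=O(1/K)$.

Now let $\pi$ be log-concave and $dK\ge8$, so that $s\le\frac12$. The first factor equals $\exp(\frac d2(-s-\log(1-s)))\le e^{ds^2/2}$. Every log-concave density $p$ on $\mathbb R^d$ satisfies $\operatorname{Var}_p(\log p)\le d$ (Fradelizi et al., 2016). Applied to $p\propto\pi^{1+s}$, this shows that the logarithm of the second factor has second derivative at most $d$ for $s\ge0$. So that factor is also at most $e^{ds^2/2}$. Therefore $\Delta\le n(e^{4/(nK)}-1)\le8/K$.

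**Step 4: Dependence on $t$.** Given an ideal tuning for $t=0$, replace $z_k$ by $e^{t(1-k/K)/d}z_k$ and $\hat v_k$ by $e^{t/(dK)}\hat v_k$, leaving the $v_k$ unchanged. The new transitions still preserve volume, and the initial entropy increases by $t$. This is a bijection between ideal tunings for $0$ and for $t$. It preserves $\eta$ and multiplies $\mathcal E$ by $e^u$, where $u=t/n$. By (5), the corresponding gaps satisfy

$$
\Delta_t=e^u\Delta_0+n(e^u-1-u)-\eta\,(e^u-1). \tag{7}
$$

Let $t$ be bounded, and suppose that one of $\Delta_0,\Delta_t$ is $O(1/K)$. Then $\eta=O(K^{-1/2})$ by (6), and (7) yields

$$
\Delta_t=\Delta_0+\frac{t^2}{dK}+O(K^{-3/2}).
$$

Apply this first to a near-optimal tuning for $0$, which shows $D^{1,K}(t)=O(1/K)$, and then to a near-optimal tuning for $t$. The two inequalities give (4).

**Step 5: Near-minimizers.** Suppose that $\Delta_t\le C'/K$, with no assumption on $t$. For large $K$, (6) gives $|\eta|\le1$, so (7) gives

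$$
n(e^u-1-u)\le C'/K+|e^u-1|.
$$

For $|u|\ge1$ we have $e^u-1-u\ge\frac13\max(1,|e^u-1|)$, so this case is impossible for large $K$. For $|u|\le1$ we obtain $t^2/3\le C'd/2+2|t|$. Thus $t$ is bounded along any sequence of near-minimizers. The infimum of $\Delta_\star^{1,K}$ is at most $c_K/K$, so (4) forces $t\to0$. ∎

## B. Proof of Universality

We prove Theorem 4.3. Pass to the coordinates $M^{1/2}(z-m)$ and $M^{-1/2}v$, and absorb the resulting linear term of $U$ into $\rho$. Then $M=I$, $m=0$ and $-\log q_0=\frac12z^\top\kappa z+\text{const}$, where $\kappa=\operatorname{diag}(\kappa_i)$ has distinct positive entries. Moreover,

$$
\rho_\infty(te_i)=a_it+b_i|t|\quad\text{with }a_i\ne0,\ b_i\ne0. \tag{8}
$$

Here $a_i\neq0$ is (3). If $b_i$ were zero, sub- or superadditivity would give $\rho_\infty(se_i+z)=\rho_\infty(se_i)+\rho_\infty(z)$ for all $s$ and $z$, and vertex $i$ would be isolated.

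### B.1. Reachable Maps

Write $y=(z,v)$. Consider volume-preserving bijections $\Phi$ of $\mathbb R^{2d}$ with $|\Phi(y)|\le C(1+|y|)$. Let $\mathcal S$ consist of those that, for every $\mu\in\mathcal P$ and $\delta>0$, are $L^2(\mu)$-limits of trajectories with temperatures at most $\delta$.

A map of this kind lies in $\mathcal S$ if, for each $\mu$, it is an $L^2(\mu)$-limit of elements of $\mathcal S$. This applies to almost-everywhere limits with a uniform linear growth bound, which we call *dominated limits*.

The set $\mathcal S$ is also closed under composition. To approximate $\Phi\circ\Phi'$, first choose $\Psi$ within $\varepsilon$ of $\Phi$ in $L^2(\Phi'_\#\mu)$. Then choose $\Psi'$ within $\varepsilon/\operatorname{Lip}(\Psi)$ of $\Phi'$ in $L^2(\mu)$, with temperatures below those of $\Psi$. The composition $\Psi\circ\Psi'$ is a trajectory with error at most $2\varepsilon$.

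### B.2. Linear Maps From Step Sizes

Let $G=\mathrm{SL}(2,\mathbb R)^d$ act on the planes $(z_i,v_i)$. The leapfrog step $S(h)\in G$ for the potential $\frac12z^\top\kappa z$ has blocks

$$
S_i(h)=\begin{pmatrix}1-h^2\kappa_i/2&h-h^3\kappa_i/4\\-h\kappa_i&1-h^2\kappa_i/2\end{pmatrix}.
$$

**Lemma B.1.** *Every $g\in G$ equals a product $S(h_p)\cdots S(h_1)$ with $h_j\in(0,h_{\max})$, at a point where this product is a submersion into $G$ as a function of $(h_1,\dots,h_p)$.*

*Proof.* Restrict to $h<\min(h_{\max},2/\sqrt{\max_i\kappa_i})$, and let $G_0$ be the closure of the set of products. Each block has trace in $(-2,2)$, so the powers of $S(h)$ lie in a compact group and $S(h)^{-1}\in G_0$. Thus $G_0$ is a closed subgroup. Its Lie algebra contains $X(h)=S(h)^{-1}S'(h)$, whose blocks are

$$
X_i(h)=\begin{pmatrix}h^3\kappa_i^2/4&1-h^2\kappa_i/4+h^4\kappa_i^2/8\\-\kappa_i-h^2\kappa_i^2/2&-h^3\kappa_i^2/4\end{pmatrix}.
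$$

It therefore contains each coefficient of this polynomial. Bracketing with the coefficient of $h^3$ multiplies the $2d$ off-diagonal entries by the distinct numbers $\pm\kappa_i^2/2$. Repeated brackets with $X(0)$ and a Vandermonde argument isolate each off-diagonal entry. These generate the Lie algebra of $G$, so $G_0=G$.

The span of the elements $g^{-1}X(h)g$ is an ideal that contains these generators. So it has a basis $g_r^{-1}X(h^{(r)})g_r$, $r=1,\dots,3d$. By density, we can build a product that contains each step $h^{(r)}$ directly after a partial product close to $g_r$. Its left-translated derivatives with respect to these steps are close to the basis, so it is a submersion.

Varying the steps slightly covers an open set $\mathcal O\subset G$. By density, every $g\in G$ is a product times an element of $\mathcal O$. ∎

Keeping the step sizes fixed and letting a constant temperature tend to zero gives $G\subset\mathcal S$.

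### B.3. A Nonlinear Kick From One Temperature Increment

Write $T_W(z,v)=(z,v-\nabla W(z))$.

**Lemma B.2.** *There is a finite sum $V(z)=\sum_j\omega_j\,\rho_\infty(B_jz)$ with $T_V\in\mathcal S$. Here $\omega_j>0$, the $B_j$ are diagonal, $B_1$ is a positive multiple of $I$, and $\sum_j\omega_jB_j=\kappa^{-1}$.*

*Proof.* Up to a constant, $U_\beta=\frac12z^\top\Lambda_\beta z+\beta r$, where $\Lambda_\beta=(1-\beta)\kappa+\beta A$ and $r=\rho+\rho_0$. Let $L(z,v)=(z/2,2v)$. This map commutes with the rotation that diagonalizes $\Lambda_\beta$, and the eigenvalues of $\Lambda_\beta$ tend to the $\kappa_i$ as $\beta\to0$.

By Lemma B.1 and the implicit function theorem, for small $\beta$ there are two finite sequences of admissible step sizes $h_j^\pm(\beta)$, continuous at $\beta=0$, whose leapfrog products for $\frac12z^\top\Lambda_\beta z$ equal $L^{\pm1}$ exactly.

Let $\Psi_n$ run the $+$ sequence $n$ times at $\beta=2^{-n}$ and then the $-$ sequence $n$ times at $\beta=2^{1-n}$. It consists of linear substeps, whose total product is the identity, and extra kicks $v\leftarrow v-\beta h\nabla r(z)$.

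Let $g$ be the product of the linear substeps so far, and follow $(\tilde z,\tilde v)=g^{-1}y$. This vector starts at the input $(z,v)$, ends at $\Psi_n(z,v)$, and changes only at the extra kicks. Within one sequence, let $(P_j^\pm,B_j^\pm)$ be the top block row of the linear product at the $j$-th kick. In a repetition that starts at $g=L^l$, the formula for the inverse of a symplectic matrix shows that this kick acts by

$$
\begin{aligned}
\tilde z&\leftarrow\tilde z+\beta h_j^\pm\,2^l(B_j^\pm)^\top\nabla r(\zeta),\\
\tilde v&\leftarrow\tilde v-\beta h_j^\pm\,2^{-l}(P_j^\pm)^\top\nabla r(\zeta),
\end{aligned}
\qquad\zeta=2^{-l}P_j^\pm\tilde z+2^lB_j^\pm\tilde v.
$$

Here $l=0,\dots,n-1$ for $+$, and $l=n,\dots,1$ for $-$. Since $\nabla r$ is bounded, we have $|\tilde z-z|\le C$ and $|\tilde v-v|\le C2^{-n}$ throughout, uniformly in $n$ and in the input.

Fix $n-l$ and let $n\to\infty$. From here on, $h_j^\pm$, $P_j^\pm$ and $B_j^\pm$ denote the values at $\beta=0$, where the matrices are diagonal. Then $2^{-l}\zeta\to B_j^\pm v$.

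Suppose that $\rho$ is convex; the concave case is symmetric. The functions $2^{-l}\rho(2^l\,\cdot)$ converge locally uniformly to $\rho_\infty$. So every limit point $p$ of $\nabla\rho(\zeta)$ is a subgradient of $\rho_\infty$ at $B_j^\pm v$. Hence $(B_j^\pm)^\top p$ is a subgradient of $\rho_\infty\circ B_j^\pm$ at $v$, and it equals the gradient for almost every $v$. The contribution of $\rho_0$ vanishes, because either $B_j^\pm=0$ or $|\zeta|\to\infty$ for almost every $v$.

The geometric weights $\beta2^l$ sum to $1$ for $+$ and to $4$ for $-$ in the limit. By dominated convergence of these sums, $\Psi_n(z,v)\to(z+\nabla V(v),v)$ almost everywhere, where

$$
V(v)=\sum_jh_j^+\rho_\infty(B_j^+v)+4\sum_jh_j^-\rho_\infty(B_j^-v).
$$

The displacements are uniformly bounded, so the limit lies in $\mathcal S$. Conjugating by the quarter turn $(z,v)\mapsto(v,-z)$ gives $T_V\in\mathcal S$.

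The first kick has $B_1^+=\frac12h_1^+I$. Finally, the linear $\pm$ sequence changes the momentum by $-\kappa\sum_jh_j^\pm(P_j^\pm z+B_j^\pm v)$, which must equal $(2^{\pm1}-1)v$. Thus $\kappa\sum_jh_j^+B_j^+=-I$ and $\kappa\sum_jh_j^-B_j^-=\frac12I$. The weighted sum is $-I+2I=I$. ∎

### B.4. Reversing the Kick and Coupling the Coordinates

Let $\mathcal C=\{W:T_{tW}\in\mathcal S\text{ for all }t>0\}$. This is a convex cone, closed under dominated limits of gradients. Since $G\subset\mathcal S$, it contains $\pm z_i^2$ and is invariant under invertible diagonal changes of variables. It contains $V$, because conjugating $T_V$ by a dilation gives $T_{V(t\,\cdot)}=T_{tV}$.

Shrinking the other coordinates shows that $\mathcal C$ contains the restrictions of $V$ to coordinate axes and planes. The gradients converge almost everywhere because the functions are convex or concave. By (8) and Lemma B.2,

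$$
V(z_ie_i)=az_i+b|z_i|,\qquad a=a_i/\kappa_i\ne0,\quad b\ne0.
$$

Adding the mirror image gives $b|z_i|\in\mathcal C$.

**Both signs.** In the plane $(z,v)=(z_i,v_i)$, let $F$ perform $v\leftarrow v-\operatorname{sgn}z$ and then $z\leftarrow z+\operatorname{sgn}v$. The two factors are conjugate by a quarter turn. If $b>0$, both lie in $\mathcal S$. If $b<0$, both of their inverses do.

The map $F$ permutes the unit cells of the integer grid by translations. On cell centers, it preserves

$$
|z|+|v|+\mathbf 1\{zv<0\}.
$$

To check this, assume $z>0$ by symmetry. If $v\ge\frac32$, the image is $(z+1,v-1)$. If $v\le\frac12$, the image is $(z-1,v-1)$, and one checks $v=\frac12$ and $v<0$, each for $z=\frac12$ and $z\ge\frac32$.

Each level set contains finitely many cells. So $F^{n!}\to\mathrm{id}$ almost everywhere, and all powers of $F$ obey one linear growth bound. Each of $F^{\pm1}$ is therefore a dominated limit of positive powers of the other, and both lie in $\mathcal S$. Cancelling the available factor gives $\pm|z_i|\in\mathcal C$.

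It follows that $az_i\in\mathcal C$, and so $\pm z_i\in\mathcal C$. Hence $\mathcal S$ contains all translations, and $\mathcal C$ is translation invariant. Approximating derivatives by step functions, we obtain

$$
c\cos(z_1+\theta)\in\mathcal C\quad\text{for all }c,\theta\in\mathbb R. \tag{9}
$$

**Coupling.** Let $\{i,l\}$ be an edge, and restrict $V$ to that plane. If $\partial_i\partial_lV=0$ as a distribution, then $V$ is separable and hence linear on each quadrant. Its summands are all convex or all concave, so each of them is linear on each quadrant. One summand is a multiple of $\rho_\infty$, which contradicts the definition of an edge.

So some mollification $W$ of this restriction has $\partial_i\partial_lW(x)\neq0$ at some point $x$. It has bounded Hessian, and it lies in $\mathcal C$ as a limit of positive combinations of translates. As $t\to0$, the gradients of

$$
t^{-2}\big(W(x+tz)-t\,\nabla W(x)^\top z\big)\in\mathcal C \tag{10}
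$$

have the dominated limit $\nabla^2W(x)z$. Subtracting squares and reflecting $z_i$ gives $\pm z_iz_l\in\mathcal C$.

Conjugation by $G$ now gives the flows of all products of a coordinate in plane $i$ with a coordinate in plane $l$. The Poisson bracket $\{z_iz_l,v_lz_k\}=z_iz_k$ propagates this along the connected graph. So these flows and $G$ generate the symplectic group:

$$
\mathrm{Sp}(2d,\mathbb R)\subset\mathcal S. \tag{11}
$$

### B.5. All Volume-Preserving Maps

The symplectic group acts transitively on nonzero linear forms. By (9) and (11), $\mathcal S$ contains the flow of every Hamiltonian $c\cos(\xi^\top y+\theta)$. The Lie-Trotter formula gives the flows of finite sums of these. Fourier expansion gives all smooth periodic Hamiltonians, and letting the period grow gives all Hamiltonians in $C_c^\infty$. Each of these limits has uniformly bounded displacements.

Take two adjacent cubes of a grid. Their union is $R\times Q$, where $R$ is a rectangle in some plane $(z_i,v_i)$. Place the origin at the center of $R$. Choose a norm $\|\cdot\|$ on this plane, smooth away from $0$, whose unit ball lies in $R$ and fills most of it. By homogeneity and symmetry, the flow of $\|\cdot\|^2$ equals $-\mathrm{id}$ at some time $t_0$.

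Let $\psi$ be smooth, constant near $0$, zero near and beyond $1$, and of slope $t_0$ on most of $[0,1]$. Let $\chi\in C_c^\infty(Q)$ equal $1$ on an open set that fills most of $Q$. The time-one map of the Hamiltonian $\chi\cdot\psi(\|\cdot\|^2)$ is the identity outside $R\times Q$, and it is the point reflection of $R$ on most of $R\times Q$. In the limit, we obtain an element of $\mathcal S$ that exchanges the two cubes and fixes everything else.

Such exchanges generate all permutations of the cells of a grid on a large cube. By the weak approximation theorem (Halmos, 1956), every volume-preserving bijection of a cube is a limit in measure of permutations of arbitrarily fine dyadic grids. How a permutation acts inside each cell does not affect this limit. So $\mathcal S$ contains every such bijection, extended by the identity.

Finally, let $\Phi$ and $\mu$ be as in Theorem 4.3, and put $E_j=\{y:|y|\le j,\ |\Phi(y)|\le j\}$. By the isomorphism theorem, $\Phi|_{E_j}$ extends to a volume-preserving bijection of $[-j,j]^{2d}$. Extending further by the identity gives $\Phi_j\in\mathcal S$. We have $|\Phi_j(y)|\le\sqrt{2d}\,\max(|y|,|\Phi(y)|)$, so $\Phi_j\to\Phi$ in $L^2(\mu)$ by dominated convergence. ∎

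## C. Proof for Other Tails

We prove Proposition 4.4. Since $\nabla U$ is Lipschitz and $Z<\infty$, the density $\pi$ is bounded. Its moments and Hölder's inequality give $\int\pi^{1/2}<\infty$. So $|\log\pi|$ has an exponential moment, and Appendix A applies once universality is known.

Fix $\delta\le1$, and define $\mathcal S$ using all step sequences with temperatures in $(0,\delta]$. The closure properties and $G\subset\mathcal S$ persist. By Appendix B.5, it suffices to prove (9) and (11).

Let $W=U+\log q_0$. A leapfrog step $(h,\delta)$ followed by $S(h)^{-1}$ lies in $\mathcal S$ and equals $y-h\delta\,(0,\nabla W(z))+O(h^2)(1+|y|)$. Iterating it $n$ times with $h=t/(n\delta)$ gives the dominated limit $T_{tW}$. So $W\in\mathcal C$.

The gradient of $W(\lambda z)/\lambda$ tends to $\nabla W(0)$ as $\lambda\downarrow0$, and this vector has no zero entry. Diagonal scalings then give $\pm z_i\in\mathcal C$, and hence all translations. Equation (10) gives (11) as before.

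Now $\mathcal C$ contains $W$ composed with any affine map, including singular ones by passing to a limit. The restriction $\varphi$ of $W$ to some line is not quadratic. So $u=\varphi''$ is bounded and non-constant, and $\varphi(a+\lambda z_1)\in\mathcal C$ for all $a,\lambda$.

Let $\mu_1$ be the $z_1$-marginal of some $\mu\in\mathcal P$. To prove (9), we show that the cone $\{\psi':\psi(z_1)\in\mathcal C\}$ is dense in $L^2(\mu_1)$. Otherwise, separation gives a nonzero absolutely continuous signed measure $\nu$ with all moments finite such that

$$
\int d\nu=\int t\,d\nu=0,\qquad F_\lambda(a):=\int\lambda\varphi'(a+\lambda t)\,d\nu(t)\ge0\quad\text{for all }a,\lambda. \tag{12}
$$

We use Wiener's theorem (Rudin, 1991, Theorem 9.3): if $k\in L^1$, $g\in L^\infty$ and $k*g=0$, then $\hat k$ vanishes on the support of $\hat g$. Suppose that $I_\lambda(a)=\int u(a+\lambda t)k(t)\,dt$ is constant in $a$ for every $\lambda\ne0$. The support of $\hat u$ contains some $\xi\ne0$. Applying the theorem to differences of translates of $u$ gives $\hat k(\lambda\xi)=0$ for all $\lambda\neq0$, so $k=0$.

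If $\int t^2d\nu=0$, then $\nu=k'''$ with $k$ rapidly decaying, and $F_\lambda=-\lambda^4I_\lambda''$. So $I_\lambda$ is bounded and concave, hence constant, and $\nu=0$.

In general, let $\check\nu$ be the reflection of $\nu$. Then $-\check\nu$ satisfies (12) too. So does $\nu-\check\nu$, which has zero second moment and therefore vanishes. Thus $\nu$ and $-\nu$ both satisfy (12), and $F_\lambda=0$. Writing $\nu=k'$ with $k\in L^1$ gives $I_\lambda=0$. Hence $\nu=0$, a contradiction. ∎

## D. Proof for Gaussian Targets

We prove Theorem 4.5. Take $m=0$ and $\kappa=\operatorname{diag}(\sigma_i^{-2})$. Appendices B.1 and B.2 apply unchanged. Let $\mathbb G$ be the affine symplectic group.

**Density.** For small $\beta$, let $m_\beta$ be the minimizer of $U_\beta$, and let $O_\beta$ be a smooth orthonormal eigenbasis of its Hessian with $O_0=I$. Their derivatives at $\beta=0$ are

$$
m'=\kappa^{-1}\Sigma^{-1}m_*,\qquad\Omega_{il}=\frac{(\Sigma^{-1})_{il}}{\kappa_l-\kappa_i}\ \ (i\ne l),\qquad\Omega_{ii}=0.
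$$

Put $\Pi_\beta(z,v)=(m_\beta+O_\beta z,O_\beta v)$. By Lemma B.1, every element of $\Pi_\beta G\,\Pi_\beta^{-1}$ is a trajectory at the constant temperature $\beta$. So for every $g\in G$,

$$
\Pi_{2\delta}\circ g^{-1}\big(\Pi_{2\delta}^{-1}\Pi_\delta\big)g\circ\Pi_\delta^{-1}
$$

is a trajectory. As $\delta\to0$, the outer factors tend to the identity. The map in parentheses rotates $z$ and $v$ by $I-\delta\Omega+O(\delta^2)$ and shifts $z$ by $-\delta m'+O(\delta^2)$. We make two choices of $g$, for $t>0$.

- Let $g(z,v)=(\delta z/t,\,tv/\delta)$, which commutes with the rotation. The limit is the translation of $z$ by $-tm'$. Since $m'$ has no zero entry, sign changes and quarter turns give all translations.
- Let $g$ scale $z_i$ by $\sqrt{t/\delta}$ and $z_l$ by $\sqrt{\delta/t}$, and their momenta inversely. The limit is the flow of $z_iv_l$ at time $-t\Omega_{li}$. For an edge $\{i,l\}$, conjugation by $G$ gives $\pm z_iz_l\in\mathcal C$.

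As in Appendix B.4, we obtain $\mathbb G\subset\mathcal S$. For affine maps, convergence in $L^2(\mu)$ is convergence of the coefficients. So for every $\delta$, trajectories with temperatures at most $\delta$ are dense in $\mathbb G$.

**Exactness.** A composition of $p$ leapfrog steps is a polynomial map of $(h_j,\beta_j)_{j\le p}\in\mathbb R^{2p}$ into $\mathbb G$. The Zariski closures of the images are irreducible. They increase with $p$, since $h=0$ gives the identity, so they stabilize. By density, they stabilize at $\mathbb G$.

For some $p$, the polynomial map is therefore a submersion outside a proper algebraic set. In particular, it is a submersion at a point with admissible step sizes and $0<\beta_1<\dots<\beta_p<1$. This gives an open set $\mathcal O\subset\mathbb G$ of trajectories whose temperatures exceed some $\delta>0$. Given $\Phi\in\mathbb G$, choose a trajectory $\Psi\in\mathcal O^{-1}\Phi$ with temperatures at most $\delta$. Then $\Phi\in\mathcal O\Psi$ is a trajectory.

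The submersion point can be chosen with arbitrarily small temperatures. Working backwards from the last transition, we can therefore realize any $K$ elements of $\mathbb G$ as a tuning.

**Zero gap.** If $\Sigma=O\operatorname{diag}(\sigma_i^2)O^\top$ with $O$ orthogonal, take $\Psi_1(z,v)=(m_*+Oz,Ov)$ and let the other transitions be the identity. Then $w=Z$.

Conversely, suppose that $w=Z$ almost surely. The map $(z_0,v_0,\dots,v_{K-1})\mapsto(z_K,\hat v_1,\dots,\hat v_K)$ is a volume-preserving bijection. By (2), its output has density $\pi(z_K)\prod_k\mathcal N(\hat v_k;0,I)$. Inverting the later trajectories shows that $z_k$ is a function of $(z_K,\hat v_{k+1},\dots,\hat v_K)$, so $z_k$ is independent of $\hat v_k$.

With $C_k=\operatorname{Cov}(z_k)$, the map $\Psi_k$ therefore takes the covariance $\operatorname{diag}(C_{k-1},I)$ to $\operatorname{diag}(C_k,I)$. Affine symplectic maps preserve the spectrum of $-(J\operatorname{Cov})^2$, where $J$ is the standard symplectic matrix. For $\operatorname{Cov}=\operatorname{diag}(C,I)$, this matrix is $\operatorname{diag}(C,C)$. Hence $C_0=\operatorname{diag}(\sigma_i^2)$ and $C_K=\Sigma$ have the same eigenvalues. ∎
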